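# Assigning Mesh-Structured Programs to Processors in an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider n task modules that interact along the edges of a d-dimensional mesh, d ≥ 2 fixed, and must be placed on m heterogeneous processors at least total cost. The execution costs are arbitrary nonnegative numbers. An edge costs its communication load times the distance between the two processors used. The distances form an arbitrary metric, and the loads lie within a constant factor of one another. Let N = nm. For d = 2 we give a polynomial time approximation scheme, with running time N^{O(1/ε)}. For d ≥ 3 we give a polynomial time algorithm with ratio O((log N)^{(d−2)/(d−1)}). Assuming the Gap Exponential Time Hypothesis, we prove that both the exponent 1/ε and this ratio have the best possible order, even with unit loads. Under that hypothesis, the approximability therefore jumps from 1+ε in two dimensions to Θ(√log N) in three. The algorithms also admit processor-dependent interference costs that satisfy a Lipschitz condition.

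## 1 Introduction

Many distributed programs work on a discretized region of space, and each of their modules exchanges data only with its neighbors. The machines that run them need not be so regular. They may differ in speed and equipment, and their network may have any topology. In the model of Tao, Narahari and Zhao [21], a placement of the modules incurs three kinds of cost.

- *Execution costs.* Module u costs X(u,i) on processor i.
- *Communication costs.* Interacting modules u and v cost C(i,j,u,v) on distinct processors i and j.
- *Interference costs.* They cost C(i,i,u,v) when they share processor i.

Formally, let G = (V,E) be the task graph and let [m] = {1,…,m} be the set of processors. All costs are nonnegative, and C(i,j,u,v) = C(j,i,v,u). The task assignment problem (TA) asks for a map π: V → [m] minimizing

$$\mathrm{cost}(\pi)=\sum_{u\in V}X(u,\pi(u))+\sum_{uv\in E}C(\pi(u),\pi(v),u,v).$$

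We write OPT for the minimum, n = |V| and N = nm. A *d-dimensional mesh* has vertex set {0,…,ℓ−1}^d, with edges between points at distance one. We put D = d−1. Constants may depend on d, logarithms are binary, and running times count arithmetic operations.

The network is described by a metric δ on [m], given with the input. For a map f from a box of lattice points to [m], let Var(f) be the sum of δ(f(x),f(y)) over adjacent pairs x,y. We call a mesh instance *Λ-regular*, where Λ ≥ 1, if

- **(R1)** |C(i,j,u,v) − C(i′,j,u,v)| ≤ Λδ(i,i′) for all i, i′, j and all adjacent u,v;
- **(R2)** Var(π) ≤ cost(π) for every assignment π.

The main example is C(i,j,u,v) = w_{uv}δ(i,j), with loads 1 ≤ w_{uv} ≤ Λ. Adding interference costs of at most Λ·min_{j≠i}δ(i,j) on each processor i leaves this instance 2Λ-regular. Arbitrary tables with communication costs in [1,Λ] and interference costs in [0,Λ] are Λ-regular for the discrete metric.

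Stone [20] solved the two-processor problem without interference by network flow. Trees and partial k-trees are tractable for every m [3,11]. With unrestricted costs, TA is NP-hard for two processors on planar graphs of degree three [21], and it is inapproximable for three processors on planar graphs [11,17]. Meshes are among the benchmarks that [21] treats by heuristics.

The case C = w_{uv}δ is known as *metric labeling*, and two-dimensional meshes are its standard setting in computer vision [4]. Kleinberg and Tardos [15], combined with [10], obtain the ratio O(log m). On unrestricted graphs, Chuzhoy and Naor [6] proved hardness close to √log n, and Chen and Zhu [5] recently obtained almost tight hardness for the special case of 0-extension. The planar schemes of [12,22] use Baker's technique, and they concern maximization or restricted minimization objectives. Planar metrics embed almost isometrically, in expectation, into graphs of small treewidth [7], and width O(log n/ε) suffices [16]. A table of processors over such a bag, however, has m^{Θ(log n/ε)} entries. For arbitrary δ we know of no earlier constant ratio in polynomial time, even on the two-dimensional mesh with unit loads.

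The first part of this paper proves lower bounds. We encode a formula with about t^{d−1} clauses at L scales of one mesh simultaneously. This produces a gap of 1+Ω(L/t) in an instance of size t^{O(1)}2^{O(L)}.

The second part gives a matching algorithm. For every t it approximates a Λ-regular instance within

$$1+O(\Lambda\log N/t)\qquad\text{in time}\qquad 2^{O(t^{d-1})}N^{O(1)}.$$

It uses the shifted dissection and the portals of Arora [1]. Like Arora's patching argument and its refinement in [14], it sums errors over the possible levels of one fixed hyperplane. The new ingredient is a code for the processors at about t^{d−1} portals that takes O(t^{d−1}+log N) bits in all, in any metric. Its analysis uses the telescoping of ball volumes familiar from [10].

Section 2 contains the lower bounds. Section 3 prepares the tools common to all dimensions. Section 4 constructs the codes and the algorithm, and extends them to irregular meshes. Section 5 concludes.

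## 2 Complexity Study

We reduce from the following problem, in which β > 0 is a constant and every variable occurs a bounded number of times.

**Gap 3SAT**

*Instance:* A 3-CNF formula with ν clauses that is either satisfiable or *far from satisfiable*, meaning that every truth assignment violates at least βν clauses.

*Question:* Is the formula satisfiable?

The Gap Exponential Time Hypothesis (Gap-ETH) [9,18] states that, for some α,β > 0, this problem cannot be solved in time O(2^{αν}). Bounding the occurrences loses only constant factors [19]. The ordinary Exponential Time Hypothesis (ETH), together with the sparsification lemma [13] and Dinur's quasilinear PCP [8], excludes time O(2^{ν/log^b ν}) for suitable constants b and β.

### 2.1 Problem reformulation

We first lay the formula out on a grid. Wirings of this kind are standard; see for example [2]. Put t = ⌈(3ν)^{1/D}⌉. Place the variables and clauses on the bottom facet of [t]^d, with at most one variable and one clause per point.

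**Lemma 1** *One can join each variable to each clause containing it by a grid path, called a wire, so that every point lies on O(1) wires. The construction takes polynomial time.*

**Proof:** The occurrence graph is a union of O(1) matchings, and each matching extends to a permutation of [t]^D.

By König's edge coloring theorem, a permutation of A×B is a product of three permutations, which change only the A-, the B- and the A-coordinate respectively. By induction, a permutation of [t]^D is a product of 2D−1 permutations, each changing only one coordinate.

To route such a factor, let an item whose relevant coordinate is a rise to height a, move along that axis to its destination, and descend. Each point is visited by at most three items. Concatenate the routes and shorten the resulting walks to paths. ∎

A *state* of a point q consists of a bit for each wire through q, and a bit for the variable at q if there is one. We require that the wires starting at q carry the bit of the variable, and that the bits of the wires ending at q satisfy the clause at q. Every point has at least one state and at most O(1) states. States of adjacent points *agree* if they give the same bit to every wire through both points.

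A satisfying truth assignment gives states that agree everywhere. Suppose instead that the formula is far from satisfiable, and choose any states. The variable bits violate at least βν clauses. Each such clause has a wire whose two ends carry different bits, and an adjacent pair of points lies on O(1) wires. Hence

(1) every choice of states has Ω(t^D) adjacent pairs that disagree.

### 2.2 Problem complexity

**Theorem 1** *Fix d ≥ 2. From an instance of Gap 3SAT and an integer L ≥ 1, one can construct a d-dimensional mesh instance with C(i,j,u,v) = δ(i,j) and 2^L ≤ N ≤ t^{2d}2^{O(L)}, in time N^{O(1)}. If the formula is satisfiable, then OPT = |E|. Otherwise OPT ≥ (1+cL/t)|E|, for a constant c > 0.*

**Proof:** Let the mesh have side ℓ = t·2^{L+2}. We use the L sizes r = 8, 16, …, 2^{L+2}. For each size r, divide the mesh into cubes of side r, called *r-cells*. Group these into cubical blocks of t^d cells, and identify the cells of each block with the points of [t]^d.

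A processor is a pair (x,φ). Here x is a mesh point and, for each size r, φ_r is a state of the r-cell containing x. There are at most n·2^{O(L)} processors.

Link (x,φ) to (x′,φ′) if x and x′ are adjacent and the following hold for every r:

- if x and x′ lie in the same r-cell, then φ_r = φ′_r;
- if they lie in different r-cells of one block, then φ_r and φ′_r agree.

Let δ be the smaller of ℓ and the hop distance in this network. Module x has execution cost zero on the processors (x,φ), and ℓ|E|+1 on all others. An optimal assignment therefore sends each x to some (x,φ), and pays at least 1 on every edge.

If the formula is satisfiable, use states that agree everywhere, in every block of every size. Each mesh edge is mapped to a link, so OPT = |E|.

Conversely, suppose that the formula is far from satisfiable, and let π be optimal. Fix a size r and an offset z ∈ {r/4,…,3r/4−1}^d. In each r-cell, read the state φ_r at the point with offset z. By (1), each block contains Ω(t^D) adjacent cells A, A′ whose states differ on a common wire.

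For such a pair, follow the straight segment between the two sample points. The bit of the wire changes across some edge xx′ of this segment. Links between processors located in A∪A′ preserve that bit. A network path from π(x) to π(x′) must therefore leave A∪A′. Since x has distance more than r/4 from every point outside A∪A′, we get δ(π(x),π(x′)) ≥ r/4.

There are n/(rt)^d blocks and (r/2)^d offsets. For a fixed offset the segments are edge-disjoint. A given edge lies on a segment for at most r/2 offsets. The number of edges of cost at least r/4 is consequently

$$\Omega\Big(\frac{n}{(rt)^d}\,t^D\,(r/2)^{D}\Big)=\Omega\Big(\frac{n}{rt}\Big).$$

For an edge of cost λ ≥ 1, the sum of r/16 over the sizes r ≤ 4λ is at most λ−1. Indeed, the sum is empty if λ < 2 and at most λ/2 otherwise. Thus

$$\mathrm{OPT}-|E|\ \ge\ \sum_r\frac r{16}\,\Omega\Big(\frac n{rt}\Big)=\Omega(Ln/t).$$

Since |E| ≤ dn, the theorem follows. ∎

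**Theorem 2** *Consider d-dimensional meshes with unit loads and no interference.*

*(a) Let d ≥ 2 and assume Gap-ETH. There is c′ > 0 such that, for every sufficiently small fixed ε > 0, the ratio 1+ε cannot be achieved in time O(2^{c′(log N/ε)^{d−1}}). For d = 2 this time is O(N^{c′/ε}).*

*(b) Let d ≥ 3 and assume Gap-ETH. No polynomial time algorithm has ratio o((log N)^{(d−2)/(d−1)}).*

*(c) Let d ≥ 3 and assume ETH. For some constant b′, no polynomial time algorithm has ratio O((log N)^{(d−2)/(d−1)}/(log log N)^{b′}).*

**Proof:** By Theorem 1, an algorithm with ratio below 1+cL/t decides Gap 3SAT.

For (a), take L = ⌈2εt/c⌉. For large ν we have log N = O(εt). The construction and the algorithm together take time 2^{O(εt+c′t^D)}, which is O(2^{αν}) when ε and c′ are small.

For (b), take L = ⌈κν⌉, where the constant κ > 0 is so small that the total time is O(2^{αν}). Then log N = Θ(ν), and L/t = Ω((log N)^{1−1/D}).

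For (c), take L = ⌈ν/log^{b+1}ν⌉. The total time is 2^{O(L)}, and log N = Θ(L). Moreover L/t = Ω(L^{1−1/D}/(log L)^{(b+1)/D}), so b′ = b+1 works. ∎

## 3 Problem-specific design issues

From now on t is a power of two with t < N, and R is the least power of two with R ≥ ℓ. The letter r ranges over 1, 2, 4, …, R. We also fix Δ > 0, which will be a guess for the diameter of the set of processors used by an optimal assignment. Put

$$\rho_j=\Delta2^{-j},\qquad J=\lceil\log(nt)\rceil,\qquad \Gamma=J+5\log m=O(\log N).$$

### 3.1 Dissection and portal design

The algorithm will cut the mesh along hyperplanes, so we study maps on a D-dimensional box. Let U = {−R,…,2R}^D, and let f: U → [m] be any map whose image has diameter at most Δ.

Choose a shift ξ uniformly from {0,…,R−1}^D. Split the root cube −ξ+{0,…,2R−1}^D dyadically, and let 𝒬_r be the set of resulting cubes of side r.

Give a cube Q ∈ 𝒬_r the local coordinates {0,…,r−1}^D. Its *closure* {0,…,r}^D lies in U. Put

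$$h=r/t,\qquad \hat h=\max(1,h).$$

The *portals* of Q are the points of its closure whose coordinates are multiples of ĥ. There are O(t^D) of them. For x ∈ Q, let z(x) be the portal obtained by rounding every coordinate down.

Moving the points to their portals is cheap:

$$\sum_r\frac1r\,\mathbb E\sum_{Q\in\mathcal Q_r}\sum_{x\in Q}\delta\big(f(x),f(z(x))\big)=O\Big(\frac{\log N}t\Big)\mathrm{Var}(f).\tag{2}$$

To see this, note that nothing moves if h ≤ 1. Otherwise, for a given x, each displacement v ∈ {0,…,h−1}^D occurs with probability at most h^{−D}. For fixed v, changing one coordinate at a time gives Σ_x δ(f(x),f(x−v)) ≤ h·Var(f). Each r thus contributes at most Var(f)/t.

It remains to describe f on the portals without spending log m bits on each.

### 3.2 Processor names and their incremental refinement

Let B(a,ρ) be the closed ball of radius ρ about processor a. Define

$$g_j(b)=1+\log\frac{|B(b,32\rho_j)|}{|B(b,\rho_j)|},\qquad \gamma_j(a)=\min_{b\in B(a,\rho_j)}g_j(b).$$

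Then 1 ≤ γ_j ≤ g_j. Since 32ρ_j = ρ_{j−5}, the logarithms telescope:

$$\sum_{j=1}^Jg_j(b)\le\Gamma\qquad\text{for every processor }b.\tag{3}$$

**Lemma 2** *Suppose that δ(a,p) ≤ 8ρ_j. A decoder that knows p and j can be told, with O(γ_j(a)) bits of a prefix code, a processor q with δ(a,q) ≤ 3ρ_j.*

**Proof:** Scan the processors in order of nonincreasing |B(·,ρ_j)|. Keep a processor if its ρ_j-ball is disjoint from the balls kept before.

Let b attain γ_j(a). Some kept q satisfies δ(b,q) ≤ 2ρ_j and |B(q,ρ_j)| ≥ |B(b,ρ_j)|. Send the rank of q among the kept processors within 11ρ_j of p.

Those of rank at most that of q have disjoint balls, each of size at least |B(b,ρ_j)|. These balls all lie in B(b,21ρ_j). The rank is therefore at most 2^{g_j(b)}. A positive integer k has a prefix code of length O(1+log k). ∎

We call an application of Lemma 2 a *refinement at level j*.

### 3.3 Runs

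Choose ω uniformly from [0,Δ), independently of ξ. On an axis-parallel line of U, let v(x) be the variation of f from the first point of the line to x.

A *run of level k* is a maximal interval of the line on which ⌊(v(x)+ω)/ρ_k⌋ is constant. Runs of successive levels are nested. The values of f on a run of level k are at mutual distance less than ρ_k.

Let θ_k(x) be the number of points in the level-k run containing x. If that run contains the first point of the line, set θ_k(x) = ∞ instead.

**Lemma 3** *For every axis-parallel line I of U and every integer κ ≥ 0,*

$$\mathbb E\sum_{j=1}^J\sum_{x\in I}\frac{\rho_j\,\gamma_j(f(x))}{\theta_{j+\kappa}(x)}\ \le\ 2^\kappa\,\Gamma\,\mathrm{Var}(f|_I).$$

**Proof:** Consider a run of level j+κ that starts at a point y other than the first point of I. Every x in the run has γ_j(f(x)) ≤ g_j(f(y)). The run therefore contributes at most ρ_j g_j(f(y)).

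If y⁻ is the point preceding y, then y starts such a run with probability at most δ(f(y⁻),f(y))/ρ_{j+κ}. Sum over j using (3), and then over y. ∎

## 4 Approximation algorithms for task assignment

The following statement is the core of the upper bound.

**Theorem 3** *For each r there is a list 𝓛_r of maps from the portals of a cube of side r to [m]. It does not depend on f, and it can be generated in time 2^{O(t^D)}N^{O(1)}. For every f: U → [m] whose image has diameter at most Δ,*

$$\sum_r\frac1r\,\mathbb E\sum_{Q\in\mathcal Q_r}\ \min_{p\in\mathcal L_r}\ \sum_{x\in Q}\delta\big(f(x),p(z(x))\big)=O\Big(\frac{\log N}t\,\mathrm{Var}(f)+R^D\rho_J\Big).$$

**Proof:** For each Q we construct a map p that has a description of O(t^D+Γ) bits. The list 𝓛_r is obtained by decoding all well-formed strings of that length.

Write e(y) = δ(f(y),p(y)) for the error at a portal y. By (2), it suffices to achieve

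$$\sum_r\frac1r\,\mathbb E\sum_{Q\in\mathcal Q_r}\sum_{x\in Q}e(z(x))=O\Big(\frac\Gamma t\,\mathrm{Var}(f)+R^D\rho_J\Big),\tag{4}$$

where the expectation is over ξ and ω. Subsection 4.1 does this for D = 1, and Subsection 4.2 for D ≥ 2.

### 4.1 Coding along a line

Let D = 1. The runs of levels 1,…,J form a forest under nesting; equal intervals of different levels count as different runs. For a run c of level j, put γ(c) = min_{x∈c}γ_j(f(x)), and let θ(c) be the value of θ_j on c. Call c *active* for the size r if

$$\sum_{c'}\frac{\gamma(c')}{\theta(c')}\le\frac tr,$$

where c′ ranges over c and its ancestors. Ancestors of active runs are active, and activity does not depend on ξ.

*The code.* Form the tree of active runs that meet the closure Q̄ of Q, with an added root. Label the root with any value of f.

Proceeding downward, label each run c of level j by a refinement at level j. The refinement starts from the label of the parent and aims at f(x), where x ∈ c attains γ(c). The new label is within 4ρ_j of f throughout c. Since 4ρ_j = 8ρ_{j+1}, Lemma 2 applies again to the children.

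Each portal receives the label of the deepest active run containing it, or that of the root if there is none.

*Its length.* Attach the portals to the tree as marked leaves. They occur in their natural order, so the shape of the tree takes O(1) bits per node. The root label takes O(log m) bits. It remains to bound the sum of γ(c) over the tree.

The active runs that are contained in Q̄ and have finite θ contribute at most

$$\sum_{x\in\bar Q}\ \sum_{\text{active }c\ni x}\frac{\gamma(c)}{\theta(c)}\le(r+1)\frac tr\le2t.$$

Every other run in the tree contains an endpoint of Q̄. By (3), these runs contribute at most 2Γ. The length is O(t+Γ).

*Its error.* Let j(y) be the level of the deepest active run containing y, or 0 if there is none. If y is a portal, then

$$e(y)\le4\rho_{j(y)}=4\rho_J+4\sum_{j(y)<j\le J}\rho_j.$$

A point of U is a portal with probability at most 1/ĥ, and it then serves at most ĥ points.

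Put S_j(y) = Σ_{i=1}^{j} γ_i(f(y))/θ_i(y). The inequality j > j(y) implies 1/r < S_j(y)/t. The sum of 1/r over such powers of two is at most 2S_j(y)/t. Hence the left side of (4) is at most

$$O(R\rho_J)+\frac8t\,\mathbb E\sum_y\sum_{j=1}^J\rho_jS_j(y)\ \le\ O(R\rho_J)+\frac{16}t\,\mathbb E\sum_y\sum_{i=1}^J\frac{\rho_i\gamma_i(f(y))}{\theta_i(y)}.$$

Lemma 3 with κ = 0 gives (4).

### 4.2 Coding on a face of higher dimension

Let D ≥ 2. Coding each line of portals separately would cost Γ bits per line, which is too much. Instead, each portal will copy or refine the label of a nearby portal.

Let y be a portal that is not a corner of Q̄. Its *step* s = s(y) is the largest power of two dividing all its local coordinates. Let i be the first coordinate that is an odd multiple of s, and let **u**_i be the corresponding unit vector. Both points y ± s**u**_i are portals.

The *parent* y′ of y is the one of these two whose value under f is nearer to f(y). Put μ(y) = δ(f(y),f(y′)).

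Following parents leads to a corner. Along this *chain* the steps do not decrease, and each coordinate changes at most once for each step size. Consequently:

- a chain contains at most D portals of each step;
- y lies on the chain of z(x) for O(s(y)^D) points x ∈ Q.

Write s(y) = 2^k h, where k = k(y) ≥ 0. There are O(t^D2^{−kD}) portals with a given k. Define

$$\eta_k=2^{-\lfloor k/4\rfloor},\qquad b_k=2^{3k/2},\qquad M=t^{-D}\sum_y\mu(y).$$

*The code.* The corners receive their exact values. The other portals are processed after both of their possible parents, and one bit identifies the parent. There are two cases, distinguished by another bit.

1. If μ(y) ≤ η_k(M+e(y′)), set p(y) = p(y′).
2. Otherwise, let j₀ ≥ 1 be least with ρ_{j₀} ≤ μ(y)/η_k. Starting from p(y′), refine toward f(y) at levels j₀, j₀+1, …. Stop before the level exceeds J or the sum of the numbers γ_j(f(y)) used exceeds b_k. The last label obtained is p(y).

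We check that the first refinement in case 2 is permitted. If j₀ > 1, then

$$\delta(f(y),p(y'))\le\mu(y)+e(y')<2\mu(y)/\eta_k<4\rho_{j_0}.$$

If j₀ = 1, then δ(f(y),p(y′)) ≤ 5ρ₁, because every label lies within 3ρ₁ of a value of f.

*Its length.* The refinements, with a continuation bit for each, take

$$O\Big(t^D\sum_k2^{-kD}b_k\Big)=O(t^D)$$

bits. Here we use D ≥ 2.

When at least one refinement is made, we must also send j₀. Let j\* be the least j ∈ [J] with ρ_j ≤ M, or J if there is none. We send j\* once. In case 2 we have M > 0 and μ(y)/η_k > M. Hence, if j₀ ≤ J,

$$0\le j^*-j_0\le1+\log\frac{\mu(y)}{\eta_kM}\le1+k+\frac{\mu(y)}M.$$

Send these differences in unary. By the definition of M, their sum is O(t^D). Including the corners and j\*, the length is O(t^D+Γ).

*Its error.* In case 1,

$$M+e(y)\le(1+\eta_k)\big(M+e(y')\big).$$

In case 2, let j₁ ≥ j₀ be the first level not performed. Then e(y) ≤ 8ρ_{j₁}. Either j₁ > J, or Σ_{j=j₀}^{j₁}γ_j(f(y)) > b_k. In both situations e(y) ≤ 4ρ_J+8H(y), where

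$$H(y)=\frac1{b_k}\sum_{\substack{1\le j\le J\\ \eta_k\rho_j\le\mu(y)}}\rho_j\,\gamma_j(f(y)).$$

Follow a chain to its first portal that is a corner or falls under case 2. The product Π_k(1+η_k)^D is bounded. The error at the start of the chain is therefore O(M+ρ_J+ΣH(y)), with the sum taken over the chain. Summing over x ∈ Q gives

$$\sum_{x\in Q}e(z(x))=O\Big(r^D\rho_J+h^D\sum_y\mu(y)+\sum_ys(y)^DH(y)\Big).\tag{5}$$

The first term contributes O(R^Dρ_J) to (4).

To treat the other two, let μ_{s,i}(y) be the smaller of the distances δ(f(y),f(y ± s**u**_i)). Set it to zero if one of the two points is outside U. Then Σ_{i,y}μ_{s,i}(y) ≤ s·Var(f). Also, a fixed y ∈ U is a portal of step s with probability at most s^{−D}, and it lies in at most 2^D closures.

For a fixed r, the second term of (5), summed over Q, thus has expectation

$$O\Big(h^D\sum_{s\ge h}s^{1-D}\Big)\mathrm{Var}(f)=O(h)\,\mathrm{Var}(f),$$

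where s ranges over powers of two. Its contribution to (4) is O(Γ/t)·Var(f).

For the third term, put κ = ⌊k/4⌋. Suppose that μ_{s,i}(y) ≥ η_kρ_j = ρ_{j+κ}. Then the run of level j+κ through y in direction i contains neither of the points y ± s**u**_i. Denoting its θ-value by θ^i_{j+κ}(y), we get θ^i_{j+κ}(y) < 2s. The sum of 1/s over all such s is at most 4/θ^i_{j+κ}(y).

Now replace the sum over r and k by a sum over s and k, using 1/r = 2^k/(ts). Up to a constant factor, the third term contributes at most

$$\frac1t\sum_{k\ge0}\frac{2^k}{b_k}\ \mathbb E\sum_{i,y,j}\frac{\rho_j\gamma_j(f(y))}{\theta^i_{j+\kappa}(y)}\ \le\ \frac\Gamma t\,\mathrm{Var}(f)\sum_{k\ge0}2^{-k/4},$$

by Lemma 3. This proves (4) and completes the proof of Theorem 3. ∎

### 4.3 Dynamic programming

**Theorem 4** *Fix d ≥ 2. There is a deterministic algorithm that, given a Λ-regular instance on a d-dimensional mesh and an integer t ≥ 1, finds an assignment of cost at most (1+O(Λ log N/t))·OPT in time 2^{O(t^{d−1})}N^{O(1)}.*

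**Proof:** Round t up to a power of two. If t ≥ N, the usual sweep through the mesh solves the instance exactly in time n·m^{O(ℓ^D)}, which is within the bound. So let t < N.

Let σ be an optimal assignment. We test the m constant assignments separately, so we may assume that the image of σ has diameter Δ > 0. We try all of the at most m² values of Δ. The mesh is connected, so (R2) gives Δ ≤ Var(σ) ≤ OPT.

*The dissection.* For each ξ ∈ {0,…,R−1}^d, split the cube −ξ+{0,…,2R−1}^d dyadically. This cube contains V. Two adjacent sibling cubes of side r are separated by a *wall* of size r, and every mesh edge crosses exactly one wall.

Identify each crossing edge with its lower endpoint. A wall then becomes a D-dimensional cube of side r, with portals as in Subsection 3.1.

Choose a member of 𝓛_r for every wall of size r. For an edge uv with lower endpoint u, let p_{uv} be the processor this choice gives to its portal. Replace the cost of the edge by

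$$\Lambda\,\delta(\pi(u),p_{uv})+C(p_{uv},\pi(v),u,v).\tag{6}$$

By (R1), expression (6) is at least the true cost, and exceeds it by at most 2Λδ(π(u),p_{uv}).

*The computation.* Once the choices on the walls are fixed, the modified cost is a sum of separate terms, one for each module. We minimize it exactly, over all wall choices and all π, as follows.

Each side of a dyadic cube lies in a single wall or on the boundary of the root. A table entry consists of a cube and the choices for these at most 2d walls. It stores the least total of the terms of the modules in the cube.

For a cube of side one, try all processors; the value is zero if the point is outside V. For a larger cube, try all choices for the O(1) walls between its children, and add the children's entries. Over all Δ and ξ this takes time 2^{O(t^D)}N^{O(1)}. We return the best assignment found.

*The ratio.* Take ξ uniformly at random and π = σ. Consider the edges between a slice P = {x ∈ V : x_i = a} and the next slice. All the walls they cross have the same size r, namely the largest power of two dividing a+1+ξ_i. A given r occurs with probability at most 1/r, independently of the other coordinates of ξ.

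Extend σ|_P by repeated reflection to a map f on U. This adds no new values, and Var(f) = O(Var(σ|_P)) because R < 2ℓ. Choose the best list member for each wall. By Theorem 3, the expected sum of δ(σ(u),p_{uv}) over these edges is

$$O\Big(\frac{\log N}t\,\mathrm{Var}(\sigma|_P)+R^D\rho_J\Big).$$

There are fewer than dℓ slices to consider, and each mesh edge lies within D slices. Moreover nρ_J ≤ Δ/t. For some ξ, the modified cost of σ therefore exceeds OPT by at most

$$O\Big(\frac{\Lambda\log N}t\,\mathrm{Var}(\sigma)+\frac{\Lambda\Delta}t\Big)=O\Big(\frac{\Lambda\log N}t\Big)\mathrm{OPT}.$$

The true cost of the output is no larger than this modified cost. ∎

**Corollary 1** *On Λ-regular d-dimensional meshes:*

*(a) for 0 < ε ≤ 1, the ratio 1+ε is achievable in time 2^{O((Λ log N/ε)^{d−1})}, which is N^{O(Λ/ε)} for d = 2;*

*(b) for d ≥ 3, the ratio O(Λ(log N)^{(d−2)/(d−1)}) is achievable in polynomial time.*

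**Proof:** Take t = Θ(Λ log N/ε) for (a), and t = ⌈(log N)^{1/D}⌉ for (b). ∎

For constant Λ, these bounds match parts (a) and (b) of Theorem 2.

### 4.4 Irregular meshes

Call G *K-mesh-like* if it is given with a map onto the points of a d-dimensional mesh such that:

- each point receives at most K modules;
- adjacent modules go to points at mesh distance at most K;
- modules at equal or adjacent points have distance at most K in G.

This covers triangular meshes, stencils with diagonal neighbors, and meshes with a bounded number of layers. Even for d = 2, such graphs need not be planar.

**Corollary 2** *For fixed K, Corollary 1 holds for K-mesh-like task graphs with C = w_{uv}δ and 1 ≤ w_{uv} ≤ Λ.*

**Proof:** Subdivide each edge along a shortest mesh path. The new modules have zero execution cost, and the new edges inherit the load. Each point now holds O(1) modules. Add pendant modules, with zero execution cost and unit load, until every point holds the same number K′. By the triangle inequality the optimum is unchanged, and discarding the new modules never increases a cost.

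Merge the modules at each point into one module, whose processors are the tuples in [m]^{K′}. The edges inside a point become part of its execution cost. The new instance has size N^{O(1)}.

Any two modules at adjacent points are joined by a path with O(1) edges. The degrees are bounded, so each edge lies on O(1) of these paths. Hence (R2) holds if the distance between two tuples is a sufficiently small constant times their largest coordinate distance. With this metric, (R1) holds with O(Λ) in place of Λ. ∎

## 5 Conclusion

For mesh programs with comparable loads on an arbitrary network, we have determined the approximability of the total cost in every fixed dimension, assuming Gap-ETH for the lower bounds. Two-dimensional meshes have an approximation scheme with exponent Θ(1/ε). In dimension d ≥ 3, the best polynomial time ratio has order (log N)^{(d−2)/(d−1)}. Ordinary ETH determines this ratio up to powers of log log N.

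The comparability of the loads is used in (R1) and (R2), which allow errors on the edges crossing a wall to be charged to the edges running along it. We do not prove an approximation scheme for arbitrary networks when the load ratio is unbounded, or when the task graph is an arbitrary planar graph. These cases, and the completion cost of [21], are not covered by our results.
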